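# Using the Back Button without Ever Standing Still

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a Gaussian random walk on $\mathbf R^d$ with a "back" button, and ask whether a user who never pauses can give it exactly the standard normal limiting distribution. We show that there is a sharp threshold at step variance $2(\pi/d)^{2/3}$. Below it, a time-homogeneous accept/reject algorithm succeeds. Above it, every successful strategy must pause, and we determine the least possible fraction of pauses up to a factor $1+o(1)$.

## 1. Introduction.

Feuerverger and Rosenthal (2002), building on the Web-browsing model of Fagin et al. (2001), study a Markov chain whose user may at each step (i) do nothing, (ii) go back, or (iii) go forward. Their BACKMET algorithm uses these options to produce a prescribed limiting distribution. The difficulty, compared with the Metropolis-Hastings algorithm (Metropolis et al., 1953; Hastings, 1970), is that a rejected proposal has really been visited, and so counts towards the limit. Feuerverger and Rosenthal (2004) treat infinite state spaces, where success depends on tail behaviour and on a convolution equation.

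BACKMET leans heavily on option (i). It idles after every accepted proposal, and for a further $k-2$ steps out of every $k$, so as to dilute the rejected proposals. For a normal target and normal increments, even this does not work for any $k$ (see Section 3).

In this paper, we ask whether option (i) is needed at all. For a person browsing the Web, the question is whether a target can be met while clicking at every step. For Monte Carlo, it is whether the complete record of an accept/reject sampler, rejected proposals included, can have exactly the target distribution with no reweighting.

We answer this for the basic example, with target $N(0,I_d)$ and increments $N(0,\sigma^2I_d)$. Let

$$\sigma_d^2=2\,(\pi/d)^{2/3}.$$

We shall prove (Theorem 8) that for large $d$, no idling is needed when $\sigma^2\le\sigma_d^2-50\,d^{-1}\log d$. We shall also prove (Theorem 14) that when $\sigma^2\ge\sigma_d^2+50\,d^{-1}\log d$, the least fraction of idle steps, over all strategies, is

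$$(1+o(1))\;\Psi\Big(\frac1{d\sigma^4}+\frac{4\pi}{d^2\sigma^6}\Big),\qquad\text{where}\quad \Psi(\tau)=\frac4\pi\sum_{j\ge0}\frac{(-1)^j}{2j+1}\,e^{-(2j+1)^2\pi^2\tau}.\tag{1}$$

The threshold has the following explanation. In high dimension, a forward step raises $|x|^2$ by nearly a fixed amount, and going back lowers it again. A user who nearly always goes back therefore spends equal time on the "odd" and "even" rungs of a ladder. The normal distribution misses this balance by about $e^{-\pi^2/(d\sigma^4)}$. The defect must be repaired either by idling or by steps which are never undone, and the frequency of the latter is at most about $e^{-d\sigma^2/8}$. These two quantities agree when $\sigma=\sigma_d$.

The closest earlier idea is that of Liu, Sah and Sawhney (2022). They use alternating sums of normal densities to build a walk on the line with steps $0,\pm1$ which preserves a normal law, the zero steps absorbing a parity defect. Section 4 is a radial analogue of their construction. For steps $\pm1$ the defect never disappears, whereas here it can be removed exactly. In other related work, Rudolf and Sprungk (2020) retain rejected proposals by means of importance weights. Our exponent $2/3$ may also be compared with the optimal-scaling exponents $1$ for random-walk Metropolis (Roberts et al., 1997) and $1/3$ for Langevin algorithms (Roberts and Rosenthal, 1998), though those concern speed and ours concerns existence.

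## 2. Formal Definitions.

Let $\phi_t$ be the density of $N(0,tI_d)$. We rescale space so that the transition density and the target are

$$p(x,y)=\phi_1(y-x),\qquad f=\phi_v,\qquad v=\sigma^{-2}.$$

Write $(FP)(y)=\int F(x)p(x,y)\,dx$, so that $\phi_tP=\phi_{t+1}$.

As in Fagin et al. (2001), the process keeps a *history stack*, which initially holds one state. Its top entry at time $n$ is $X_n$. At each time the user chooses one of three options:

(i) Idle, leaving the stack unchanged.

(ii) Go back, deleting the top entry (provided it is not the only one).

(iii) Go forward, adding a new entry drawn from $p(X_n,\cdot)$.

A *strategy* may base this choice on the whole past and on independent randomness. It *achieves* $f$ if $\frac1n\sum_{i<n}\mathbf P(X_i\in\cdot)$ converges weakly to $f$. Its *idle fraction* is $\liminf_n\frac1n\sum_{i<n}\mathbf P(\text{idle at time }i)$. Let $\mathcal I(d,\sigma)$ be the infimum of the idle fractions of strategies achieving $f$, with $\inf\emptyset=1$.

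We put $b=d/2$, $\tau=v^2/d$ and $\kappa=v^3/d^2$, and consider two conditions:

**(S)** $\;0<\sigma^2\le\sigma_d^2-50\,d^{-1}\log d$ (small steps);

**(L)** $\;\sigma^2\ge\sigma_d^2+50\,d^{-1}\log d$ (large steps).

As a function of $z=d\sigma^2$, the quantity $\pi^2\tau-d/(8v)=\pi^2d/z^2-z/8$ vanishes at $d\sigma_d^2$ and has slope at most $-1/8$. Hence

$$\text{(S)}\ \Rightarrow\ e^{-\pi^2\tau}\le d^{-6}e^{-d/(8v)},\qquad\quad \text{(L)}\ \Rightarrow\ e^{-d/(8v)}\le d^{-6}e^{-\pi^2\tau}.\tag{2}$$

Finally, let $\vartheta_\tau(y)=\sum_{k\text{ odd}}e^{-\pi^2k^2\tau+i\pi ky}$, where $k$ takes both signs. On $[-\frac12,\frac12]$ this is the density at time $2\tau$ of a standard Brownian motion killed on leaving that interval, and $\Psi(\tau)=\int_{-1/2}^{1/2}\vartheta_\tau$ is the survival probability. Thus $\Psi$ is positive, continuous and decreasing, with $\Psi(0)=1$ and $\Psi(\tau)\sim\frac4\pi e^{-\pi^2\tau}$ as $\tau\to\infty$.

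## 3. The BACKFLOW Algorithm.

Call a triple of non-negative integrable functions $w(x)$, $a(x)$, $\gamma(x,y)$ a *plan* if, almost everywhere, the two marginals of $\gamma$ equal the same function $s$, and

$$\gamma(x,y)\le a(x)p(x,y),\qquad\quad w+a+aP-s=f.\tag{3}$$

Here $w$, $a$ and $aP-s$ represent the time spent idling, going forward and going back, while $\gamma$ represents the forward steps which are never undone. Since $s\le a$ and $s\le aP$, every plan satisfies

$$w+s\le w+a\le f,\qquad aP\le f.\tag{4}$$

The following is the usual occupation-measure argument of Markov decision theory (cf. Manne, 1960), adapted to the stack.

**Proposition 1.** *If a strategy achieves $f$, then its idle fraction equals $\int w$ for some plan.*

**Proof.** Split the measure $\frac1n\sum_{i<n}\mathbf P(X_i\in\cdot)$ as $w_n+r_n+a_n$, according to whether (i), (ii) or (iii) is chosen at time $i$. With $\langle z_0,\dots,z_\ell\rangle$ the stack at time $n$, let $\gamma_n=\frac1n\mathbf E\sum_{j=1}^{\ell}\delta_{(z_{j-1},z_j)}$.

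These pairs come from distinct forward steps, so $\gamma_n\le a_n(dx)\,p(x,y)\,dy$. The two marginals of $\gamma_n$ differ by at most $2/n$ in total variation. Every entry ever added has either been deleted or is still present, so the second marginal is $a_nP-r_n$.

All these sequences are tight. Take weak limits along a subsequence realising the idle fraction. Since $P$ preserves bounded continuous functions, the limits satisfy (3) as measures. They have densities by (3) and (4). ∎

Conversely, call a plan *connected* if $\int a>0$, and $\gamma(x,y)>0$ for almost all $(x,y)$ with $a(x)a(y)>0$. For such a plan, set $\alpha(x,y)=\gamma(x,y)/(a(x)p(x,y))$ when $a(x)>0$, and $\alpha(x,y)=\mathbf 1_{a(y)>0}$ otherwise. After a change on a null set, $0\le\alpha\le1$, and $\alpha(x,y)>0$ exactly when $a(y)>0$.

The BACKFLOW algorithm repeats the following round, where $x$ is the current state.

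(a) Go forward, say to $y$.

(b) Idle for a geometric number of steps, with values in $\{0,1,\dots\}$ and mean $w(y)/(aP)(y)$.

(c) With probability $\alpha(x,y)$, accept $y$ and begin the next round at once. Otherwise go back to $x$.

If $w=0$, this algorithm never idles.

**Proposition 2.** *For a connected plan, any starting state, and any Borel set $A$, the BACKFLOW algorithm satisfies*

$$\lim_{n\to\infty}\tfrac1n\#\{i<n:\ X_i\in A\}=\int_Af\quad\text{with probability }1.$$

*Hence it achieves $f$. Its idle fraction is $\int w$.*

**Proof.** The states at which rounds begin form a Markov chain. Its stationary density is $a/\!\int a$, because the marginals of $\gamma$ agree. It can reach every set of positive $a$-measure in one step, so the stationary sequence of rounds is ergodic.

In a stationary round, the expected occupation densities of (a), (b) and (c) are $a$, $w$ and $aP-s$, each divided by $\int a$. By (3) and the ergodic theorem, the claims hold for $a$-almost every starting state. From any other state, the first acceptance occurs in finite time, at a point whose law is absolutely continuous with respect to $a$. ∎

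**Remarks.**

1. BACKMET requires a probability density $t$ with $(k-1)t+tP=kf$, where $k\ge2$. Then $t\le2f$, so the characteristic function $\hat t$ of its first coordinate is entire, and $(k-1+e^{-\xi^2/2})\,\hat t(\xi)=ke^{-v\xi^2/2}$. This is impossible, since the left side has complex zeros. The freedom to choose $s$ in (3) is therefore essential.

2. Like BACKMET, our algorithm never goes back twice in a row, although our lower bounds allow this. Azarmehr et al. (2026) prove that a similar restriction costs nothing for hitting times.

## 4. An Approximate Solution.

We first solve $a+aP=f$ approximately. From now on $d$ is large, and in this section $v\ge4$.

Put $u=|x|^2/d$. For a radial function $F$, let $F^\circ(u)$ be the density of the image of $F(x)\,dx$ under $x\mapsto u$. In particular,

$$g_t(u):=\phi_t^\circ(u)=\frac{N_b}{u}\exp\Big(-b\Big[\frac ut-1-\log\frac ut\Big]\Big),\qquad N_b=\frac{b^be^{-b}}{\Gamma(b)}\in[1,\sqrt b\,].\tag{5}$$

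Write $v=m+t_0$, with $m$ an integer and $0<t_0\le1$, and define

$$A_+=\sum_{j\ge0}(-1)^j\phi_{v+j},\qquad A_-=\sum_{j=1}^m(-1)^{j-1}\phi_{v-j},\qquad\Theta=A_+-A_-.$$

The first series converges absolutely and uniformly. Up to a factor of 2, it is the series of Feuerverger and Rosenthal (2002) with $k=2$.

Since $\partial_t\log\phi_t=b(u-t)/t^2$, the function $t\mapsto\phi_t(x)$ increases until $t=u$ and then decreases. Moreover, if $t\le v$ and $u\notin(t,t+1)$, then the ratio of the smaller of $\phi_t,\phi_{t+1}$ to the larger is at most $\exp(-b/(2(v+1)^2))\le1-v^{-2}$. The usual bounds for alternating series give

$$\begin{aligned}v^{-2}\phi_v&\le A_+\le\phi_v&&\text{if }u\le v,\\ v^{-2}\phi_{v-1}&\le A_-\le\phi_{v-1}-v^{-2}\phi_{v-2}&&\text{if }u\ge v-1.\end{aligned}\tag{6}$$

Since $\int|A_-|\le m$, we also have

$$\int_0^v|\Theta^\circ(u)|\,du\le v+1.\tag{7}$$

These bounds suggest using $A_+$ inside a sphere and $A_-$ outside it. Given a level $u_*$, let

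$$a_*=A_+\mathbf 1_{u\le u_*}+A_-\mathbf 1_{u>u_*},\qquad D=a_*+a_*P-f.$$

**Lemma 3.** *On $\{u\le u_*\}$ we have $D=-(\Theta\mathbf 1_{u>u_*})P$. On $\{u>u_*\}$ we have $D=(\Theta\mathbf 1_{u\le u_*})P+(-1)^{m-1}\phi_{t_0}$.*

**Proof.** By telescoping, $A_++A_+P=f$ and $A_-+A_-P=f+(-1)^{m-1}\phi_{t_0}$. Now use $a_*=A_+-\Theta\mathbf 1_{u>u_*}=A_-+\Theta\mathbf 1_{u\le u_*}$. ∎

Thus the error is essentially the part of $\Theta$ which crosses the sphere in one step. We next show that $\Theta$ is small.

**Lemma 4.** *Fix $\delta>0$. Let $\delta\sqrt d\le u_0\le d^{3/4}$, and put $\beta=\pi^2u_0^2/d$.*

(a) *For $u\ge u_0$, we have $|\Theta^\circ(u)|\le C_\delta\exp(-\beta\sqrt{u/u_0})$.*

(b) *If $d\to\infty$ with $u_0=O(d^{2/3})$, then $\int_{u_0}^{u_0+1}|\Theta^\circ|\le(1+o(1))\,\Psi(u_0^2/d)$.*

**Proof.** The function $t\mapsto g_t(u)$, extended by zero to $t\le0$, is smooth and decays like $t^{-b}$. Poisson summation and the substitution $t=uz$ give $\Theta^\circ(u)=\sum_{k\text{ odd}}e^{-i\pi kv}G_k(u)$, where

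$$G_k(u)=\frac{b^b}{\Gamma(b)}\int_0^\infty z^{-b}e^{-b/z+i\pi kuz}\,dz=\frac b{b-1}\,\mathbf E\,e^{i\pi kuY},$$

and $b/Y$ has the Gamma$(b-1,1)$ distribution. Note that $G_{-k}=\overline{G_k}$.

Let $k>0$ and $q=\pi u_0/b$, so that $q\le\frac14$ and $bq^2=2\beta$. Rotate the contour to the ray $z=ye^{i\varphi}$, where $\sin\varphi=q$, and put $\mu=\cos\varphi-q^2$. Since $bq^2/y+\pi kuqy\ge4\beta\sqrt{ku/u_0}$, the integrand has modulus at most

$$y^{-b}e^{-b\mu/y}\exp\big(-4\beta\sqrt{ku/u_0}\big).$$

Integrating, and using $-\log\mu\le\frac32q^2+2q^4$, we obtain

$$|G_k(u)|\le\frac b{b-1}\exp\big(3\beta+4\beta q^2-4\beta\sqrt{ku/u_0}\big).\tag{8}$$

Here $\beta q^2=O(u_0^4/d^3)$ is bounded. Also $4\sqrt k\,x-3\ge x+4(\sqrt k-1)$ for $x\ge1$. Summing over $k$ proves (a).

For (b), we may assume that $u_0^2/d\to\tau_0\in(0,\infty]$. All estimates below are uniform in $u\in[u_0,u_0+1]$.

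If $\tau_0<\infty$, then $e^{-i\pi ku}G_k(u)\to e^{-\pi^2k^2\tau_0}$, because $\sqrt b\,(Y-1)\Rightarrow N(0,1)$. By (8) we may sum over $k$, so $\Theta^\circ(u)=\vartheta_{\tau_0}(u-v)+o(1)$. Since $|\vartheta_{\tau_0}|$ has period 1, the claim follows.

If $\tau_0=\infty$, then (8) shows that $|G_1(u_0)|\le(1+o(1))e^{-\beta}$, and that the terms with $|k|\ge3$ total $o(e^{-\beta})$. Differentiating $e^{-i\pi u}G_1(u)$ in $u$ inserts a factor $i\pi(z-1)$ into the integral. On the same ray, this bounds the derivative by

$$Ce^{-\beta}\,\mathbf E|\mu e^{i\varphi}Y-1|=o(e^{-\beta}).$$

Hence $\Theta^\circ(u)=2|G_1(u_0)|\cos(\pi u+\text{const})+o(e^{-\beta})$. Since $\int_0^1|\cos\pi u|\,du=2/\pi$, the claim follows. ∎

## 5. Small Steps: How to Avoid Idling.

We shall now absorb the error $D$ into the term $s$ of (3). This must be done exactly, and at every point.

Let $\bar p(r,\rho)$ be the average of $p(x,y)$ over $|y|=\rho$, where $|x|=r$. It is symmetric in $r$ and $\rho$. For radial $F$, we have $(FP)(y)=\int F(x)\,\bar p(|x|,|y|)\,dx$. We write radial functions as functions of the radius when convenient, and let $S(\rho)$ be the area of the sphere of radius $\rho$.

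**Lemma 5.** *We have*

$$\max\Big(\rho-r-\frac d{2r},\ -r\Big)\le\partial_r\log\bar p(r,\rho)\le\rho-r.\tag{9}$$

*Also, if $\rho^2\ge d$, then*

$$S(\rho)\,\bar p(\rho,\rho)\ge(2\pi)^{-1/2}\big(1-d/(4\rho^2)\big)^{d/2}.\tag{10}$$

**Proof.** Let $\omega_1$ be the first coordinate of a uniform unit vector. Then $\bar p(r,\rho)=(2\pi)^{-b}e^{-(r^2+\rho^2)/2}\,\mathbf Ee^{r\rho\omega_1}$. So the derivative in (9) is $-r+\rho M$, where $M\in[0,1]$ is the mean of $\omega_1$ after tilting by $e^{r\rho\omega_1}$.

Under this tilt, the density of $y=1-\omega_1$ is proportional to the Gamma density $y^{(d-3)/2}e^{-r\rho y}$ times the decreasing function $(2-y)_+^{(d-3)/2}$. Hence $1-M\le(d-1)/(2r\rho)$, which proves (9).

For (10), parametrise the sphere by the chord length $t=|x-y|$. The area element is $|\mathbb S^{d-2}|\,t^{d-2}(1-t^2/(4\rho^2))^{(d-3)/2}\,dt$. Therefore

$$S(\rho)\,\bar p(\rho,\rho)=(2\pi)^{-1/2}\,\mathbf E\big(1-\chi^2_{d-1}/(4\rho^2)\big)_+^{(d-3)/2},$$

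and Jensen's inequality gives (10). ∎

For the rest of this section assume (S), so that $v\ge d^{2/3}/5$. The positive constants $C,c$, and the meaning of "large $d$", do not depend on $\sigma$. Take $u_*=v$, and put

$$R=\sqrt{vd},\qquad L=\sqrt v,\qquad\eta=v^{-7}e^{-d/(8v)},\qquad\underline a=v^{-2}\min(\phi_v,\phi_{v-1}).$$

Then $a_*\ge\underline a$, by (6). Let $\nu$ be the radial function with $\nu^\circ=1$ on the shell $R-L\le|x|<R+L$, and $\nu=0$ elsewhere. Its integral is $4v/\sqrt d\le v$. Let $s_0=\nu+\nu P$.

**Lemma 6.** *We have $|D|\le2\eta\,\nu P$ everywhere.*

**Proof.** We first check that $|\Theta^\circ(u)|\le\eta$ for all $u\ge u_1:=(R-L)^2/d=v(1-d^{-1/2})^2$.

If $u_1\le d^{3/4}$, then $u_1^2/d=\tau-O(1)$. Lemma 4(a) and (2) give the bound $Cd^{-6}e^{-d/(8v)}$, which is at most $\eta$ since $v\le2d^{3/4}$. If $u_1>d^{3/4}$, then Lemma 4(a) with $u_0=d^{3/4}$ gives the bound $e^{-\sqrt v}$, which is at most $\eta$ since $d/v\le v^{1/3}$.

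In Lemma 3, the part of $\Theta$ lying in the shell therefore contributes at most $\eta\,\nu P$. We bound the remaining contributions at radius $\rho$.

Suppose $\rho\le R$. By (9), $\bar p(r,\rho)\le e^{-(r-R)^2/2}\,\bar p(R,\rho)$ for $r\ge R$. So the radii $r\ge R+L$ contribute at most

$$\bar p(R,\rho)\int_{R+L}^\infty e^{-(r-R)^2/2}\,\frac{2r}d\,dr\le e^{-v/3}\,\bar p(R,\rho).$$

Suppose $\rho>R$. We claim that $\bar p(r,\rho)\le e^{-v/3}\,\bar p(R,\rho)$ for all $r\le R-L$. If $r\ge R/2$, then (9) and $d/R=o(L)$ give

$$\log\frac{\bar p(R,\rho)}{\bar p(r,\rho)}\ge\frac{(R-r)^2}2-\frac{(R-r)d}R\ge\frac{(R-r)^2}3\ge\frac v3.$$

The derivative in (9) is non-negative on $[\sqrt d,R/2]$, and at least $-\sqrt d$ on $[0,\sqrt d]$. So for $r<R/2$ the same logarithm is at least $R^2/12-d\ge v/3$, proving the claim. Also $\phi_{t_0}(\rho)\le\phi_1(\rho)=\bar p(0,\rho)$. By (7), the remaining contributions total at most $(v+2)e^{-v/3}\,\bar p(R,\rho)$.

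Finally, (9) gives $\bar p(r,\rho)\ge c\,\bar p(R,\rho)$ for $R\le r\le R+1/R$ and all $\rho$. Hence $\bar p(R,\rho)\le Cd\,(\nu P)(\rho)$. Since $d\le Cv^{3/2}$, we have $Cd(v+2)e^{-v/3}\le\eta$, and the result follows. ∎

The next lemma shows that a flow of size $\eta s_0$ can be carried by steps which barely change the radius.

**Lemma 7.** *There is a partition of $\mathbf R^d$ into shells $J$, centred at the origin, with the following properties. The functions $s_0$ and $\underline a$ vary by at most a factor $C$ on each $J$, as does $\bar p(|x|,|y|)$ on $J\times J$. Furthermore, at each radius $\rho$ of $J$,*

$$\eta\,s_0(\rho)\le Cv^{-1}\,\bar p(\rho,\rho)\int_J\underline a.\tag{11}$$

**Proof.** Cut at the radii $R\pm L$, and subdivide so that $(R+\rho)^2$ increases by between 1 and 2 across each shell. The width of a shell is then comparable to $1/(R+\rho)$. By (9) and direct differentiation, the logarithmic derivatives of $\nu P$, $\underline a$ and $\bar p$ on it are $O(R+\rho)$. The same holds for $\nu\propto\rho^{2-d}$ on its support, and for $S(\rho)$ when $\rho\ge R/3$. This proves the first assertion.

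Let $Q(\rho)=\exp\big(-\frac12(|\rho-R|-2L)_+^2\big)$. Then (11) follows from the two bounds

$$s_0(\rho)\le Cv\,e^{d/(8v)}\,Q(\rho)\,\bar p(\rho,\rho),\qquad\quad\int_J\underline a\ge cv^{-5}Q(\rho).\tag{12}$$

For the first bound, let $|r-R|\le L$. Integrating (9) between $r$ and $\rho$ gives

$$\log\frac{\bar p(r,\rho)}{\bar p(\rho,\rho)}\le\begin{cases}-\frac12(r-\rho)^2,&\rho\le r,\\[3pt] \frac{d^2}{8r^2}-\frac12\big(\rho-r-\frac d{2r}\big)^2,&\rho\ge r.\end{cases}$$

Here $d/(2r)\le L$ and $d^2/(8r^2)=d/(8v)+O(1)$. Integrating against $\nu$ proves the bound for $\nu P$. On the support of $\nu$, we have $Q=1$ and $S(\rho)\nu(\rho)=2\rho/d\le v$, while (10) gives $S(\rho)\bar p(\rho,\rho)\ge ce^{-d/(8v)}$. So the bound holds for $\nu$ too.

For the second bound, suppose first that $\rho\ge R/2$. Use (5) and the inequality $z^2-1-2\log z\le5(z-1)^2$ for $z\ge\frac12$. For $t\in\{v-1,v\}$, these give

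$$S(\rho)\phi_t(\rho)\ge\rho^{-1}\exp\big(-5(\rho-\sqrt{td})^2/(2t)\big).$$

Since $|\sqrt{td}-R|\le L$, we get

$$\int_J\underline a\ge cv^{-2}(R+\rho)^{-2}\exp\big(-C(|\rho-R|+L)^2/v\big)\ge cv^{-2}R^{-2}Q(\rho),$$

and $R^2\le v^3$.

If instead $\rho<R/2$, then $\underline a\ge v^{-2}(2\pi v)^{-b}e^{-d}$ on $J$. The volume of $J$ is at least that of a ball of radius $c/R$. Hence $\int_J\underline a\ge e^{-Cd\log v}\ge e^{-R^2/18}\ge Q(\rho)$. ∎

We can now conclude the following.

**Theorem 8.** *There is $d_0$ such that, if $d\ge d_0$ and (S) holds, then there is a connected plan with $w=0$. The corresponding BACKFLOW algorithm never idles, and from every starting state its limiting distribution is exactly $f$, with probability 1.*

**Proof.** Let

$$a=a_*+4\eta\nu,\qquad s=D+4\eta s_0.$$

Then $a+aP-s=f$ and $a\ge\underline a>0$. By Lemma 6, $2\eta s_0\le s\le6\eta s_0$. It remains to find a positive symmetric $\gamma\le a(x)p(x,y)$ with marginal $s$.

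First let

$$\gamma_1(x,y)=\tfrac12\min\big(a(x),a(y),s(x),s(y)\big)\,p(x,y)>0.$$

The remainder $\tilde s(x)=s(x)-\int\gamma_1(x,y)\,dy$ is radial, and lies between $s/2$ and $s$. For $x,y$ in the same shell $J$ of Lemma 7, let

$$\gamma_2(x,y)=\frac{\tilde s(x)\,\tilde s(y)}{\int_J\tilde s}\cdot\frac{p(x,y)}{\bar p(|x|,|y|)},$$

and let $\gamma_2=0$ otherwise. The last factor has average 1 over each sphere, so $\gamma_2$ has marginal $\tilde s$. By Lemma 7,

$$\frac{\gamma_2(x,y)}{p(x,y)}\le\frac{C\eta\,s_0(x)}{\operatorname{vol}(J)\,\bar p(|x|,|x|)}\le Cv^{-1}\underline a(x)\le\tfrac12a(x).$$

Hence $\gamma=\gamma_1+\gamma_2$ is as required, and Proposition 2 applies. ∎

**Corollary 9.** *There is $c>0$ such that the conclusion of Theorem 8 holds in every dimension $d\ge1$ whenever $\sigma^2\le cd^{-2/3}$.*

**Proof.** For large $d$ this is Theorem 8. For the remaining $d$, take the plan in one fixed large dimension and integrate out the extra coordinates. This preserves (3), and the positivity of $a$ and $\gamma$. ∎

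## 6. Large Steps: How Much Idling is Needed.

Throughout this section we consider a sequence of pairs $(d,\sigma)$ satisfying (L), with $d\to\infty$. Then $v=O(d^{2/3})$, so $\kappa$ is bounded. Passing to a subsequence, we assume that $\tau\to\tau_\infty\in[0,\infty]$ and $\kappa\to\kappa_\infty$. Note that $\tau_\infty<\infty$ implies $\kappa_\infty=0$. Write

$$\psi=\Psi(\tau+4\pi\kappa),$$

which is comparable to $e^{-\pi^2\tau}$. Constants may now depend on the sequence.

**Proposition 10.** *We have $\mathcal I(d,\sigma)\le(1+o(1))\,\psi$.*

**Proof.** If $\tau_\infty=0$, then $\psi\to1$ and there is nothing to prove. So assume $\tau_\infty>0$. We first choose $u_*$ so that

$$0\le a_*\le\phi_{v-1},\qquad u_*^2/d=\tau+4\pi\kappa+o(1).\tag{13}$$

If $\kappa_\infty=0$, let $u_*\in(v-1,v)$ be the level at which $\phi_v=\phi_{v-1}$. Below this level $\phi_v\le\phi_{v-1}$, so (13) follows from (6).

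If $\kappa_\infty>0$, let $u_*=v(1+2\pi v/d-d^{-2/5})$. The second part of (13) is immediate, and (6) gives the first part unless $v-1\le u\le u_*$. For such $u$, and $t\in\{v-1,v-2\}$, we have $0\le u/t-1\le2\pi v/d-\frac12d^{-2/5}$. So by (5),

$$g_t(u)\ge u^{-1}e^{-d(u/t-1)^2/4}\ge u^{-1}\exp\big(-\pi^2\tau+d^{1/5}/16\big).$$

Meanwhile $|\Theta^\circ(u)|\le Ce^{-\pi^2\tau}$ by Lemma 4(a). Hence $|\Theta|\le v^{-2}\min(\phi_{v-1},\phi_{v-2})$ at these levels. Since $a_*=A_-+\Theta$ there, (13) again follows from (6).

Now (13) gives $a_*P\le f$. Therefore

$$a:=a_*-D^+=\min(a_*,\,f-a_*P)\ge0,$$

and $f-a-aP=D^-+D^+P$ is non-negative, with integral $\|D\|_1$. Take $\gamma=\epsilon\min(a(x),a(y))\,p(x,y)$ and $w=f-a-aP+s$. This is a connected plan unless $a=0$ almost everywhere, in which case $\|D\|_1=1$. Letting $\epsilon\downarrow0$ in Proposition 2, we get $\mathcal I\le\|D\|_1$ in either case.

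Let $\chi(u)$ be the probability that one step from level $u$ crosses the level $u_*$. By Lemma 3,

$$\|D\|_1\le\int_0^\infty|\Theta^\circ(u)|\,\chi(u)\,du+\chi(0).$$

The interval $[u_*-1,u_*]$ contributes at most $(1+o(1))\psi$, by Lemma 4(b) and (13).

A step changes $u$ by $1+2\sqrt{u/d}\,Z_1+(|Z|^2/d-1)$, where $Z\sim N(0,I_d)$. So if $u$ is at distance $z$ from $[u_*-1,u_*]$, then normal and chi-squared tail bounds give

$$\chi(u)\le4\exp\big(-cdz^2/(u_*+z)\big).$$

By (7), the levels $u\le u_*/2$ and the term $\chi(0)$ contribute at most $Cve^{-cdv}=o(\psi)$. For $u\ge u_*/2$, Lemma 4(a) with $u_0=\min(u,u_*)$ gives $|\Theta^\circ(u)|\le C\psi e^{z}$. The remaining contribution is therefore at most

$$C\psi\int_0^\infty\exp\Big(z-\frac{cd}{u_*}\cdot\frac{z^2}{1+z}\Big)\,dz=o(\psi),$$

since $d/u_*\to\infty$. ∎

For the matching lower bound, we first show that very few steps can be kept.

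**Lemma 11.** *Every plan satisfies $\int s\le(1+1/(4v))^{-d/2}$. Under (L), this bound is $o(\psi)$.*

**Proof.** Let $\Delta=(|y|^2-|x|^2)/(4v)$. The marginals of $\gamma$ agree and are at most $f$, so $\iint\Delta\,\gamma=0$. Hence

$$\int s=\iint(1-\Delta)\,\gamma\le\iint e^{-\Delta}f(x)\,p(x,y)=\iint\sqrt{f(x)f(y)}\;p(x,y)=\mathbf Ee^{-|Z|^2/(8v)},$$

which is the stated bound. If $v\ge\sqrt d$, it is at most $Ce^{-d/(8v)}$, and (2) applies. If $v\le\sqrt d$, it tends to 0 while $\psi$ stays bounded below. ∎

Next we need exact versions of the parity functions $e^{i\pi ku}$. Let $\omega$ be a uniform unit vector. For odd $k$, choose $\zeta$ with $\zeta^2=2\pi ik$, and define the radial function

$$\Omega_k(u)=\mathbf E\,e^{\zeta\,\omega\cdot x},\qquad u=|x|^2/d.$$

**Lemma 12.** *We have $\Omega_kP=-\Omega_k$ and $\int\Omega_kf=e^{i\pi kv}$. Furthermore, for $u,u'\ge0$,*

$$\frac{\Omega_k(u)}{\Omega_k(u')}=\exp\Big(i\pi k(u-u')+\frac{\pi^2k^2(u^2-u'^2)}{d+2}+O\Big(\frac{|k|^3\,|u^3-u'^3|}{d^2}\Big)\Big),\tag{14}$$

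*and*

$$0\le\frac{\partial}{\partial u}\log|\Omega_k(u)|\le\min\big(\pi^2k^2u/b,\ \pi|k|/2\big).\tag{15}$$

**Proof.** The first two claims follow from $\mathbf Ee^{\zeta\omega\cdot(x+\sqrt tZ)}=e^{t\zeta^2/2}\,\Omega_k(u)$.

Let $j_n$ be the positive zeros of the Bessel function $J_{b-1}$. The product formula $\Gamma(b)(z/2)^{1-b}J_{b-1}(z)=\prod_n(1-z^2/j_n^2)$ (Watson, 1944, §15.41) gives

$$\Omega_k(u)=\sum_{l\ge0}\frac{(i\pi kbu)^l}{l!\;b(b+1)\cdots(b+l-1)}=\prod_n(1+i\pi ku\lambda_n),\qquad\lambda_n=4b/j_n^2>0.$$

Comparing the first three coefficients yields Rayleigh's sums

$$\sum\lambda_n=1,\qquad\sum\lambda_n^2=\frac1{b+1},\qquad\sum\lambda_n^3=\frac2{(b+1)(b+2)}.$$

With $z_n=i\pi k\lambda_n$, the logarithmic derivative of $\Omega_k$ is

$$\sum_n\frac{z_n}{1+uz_n}=\sum_n\Big(z_n-uz_n^2+\frac{u^2z_n^3}{1+uz_n}\Big).$$

Since $|1+uz_n|\ge1$, integration gives (14). The real part is $\sum_nu|z_n|^2/(1+u^2|z_n|^2)$, which gives (15). ∎

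**Proposition 13.** *We have $\mathcal I(d,\sigma)\ge(1-o(1))\,\psi$.*

**Proof.** Fix $K$, and consider the Fejér mean of the square wave $\operatorname{sgn}\cos\pi z$:

$$T(z)=\sum_{k\text{ odd},\ |k|<K}t_ke^{i\pi kz},\qquad t_k=\Big(1-\frac{|k|}K\Big)\frac{2\sin(\pi k/2)}{\pi k}.$$

Then $|T|\le1$. Put $y=2\pi v/d+d^{-2/5}$, $u_\pm=v(1\pm y)$ and $U=[u_-,u_+]$. Thus $y=O(d^{-1/3})$ and $u_+^2/(d+2)=\tau+4\pi\kappa+o(1)$. For a phase $\theta$ to be chosen, define the real function

$$h(u)=\sum_kt_k\,e^{ik\theta}\,\Omega_k(u)/\Omega_k(u_+).$$

It satisfies $hP=-h$, and grows at most exponentially in $|x|$. So by (3), (4) and the symmetry of $p$, every plan satisfies

$$\int hf=\int h\,(w-s)\le\sup_U|h|\int(w+s)+\int_{u\notin U}|h|\,g_v\,du.\tag{16}$$

On $U$, the error term in (14), with $u'=u_+$, is $O(\kappa y)=o(1)$. So, up to $o(1)$, $h(u)$ is a value of the convolution of $T$ with a normal law of variance $2(u_+^2-u^2)/(d+2)$. Hence $\sup_U|h|\le1+o(1)$.

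We next show that the last term of (16) is $o(\psi)$. Note that $dy^2/4\ge\pi^2\tau+d^{1/5}/4$, so $e^{-dy^2/4}=o(\psi)$. Below $u_-$, the function $h$ is bounded by (15), and $g_v$ has mass at most $e^{-dy^2/4}$ by Chernoff's bound. For $u\ge u_+$,

$$-\frac{\partial}{\partial u}\log g_v\ge b\Big(\frac1v-\frac1u\Big)\ge\frac{by}{2v}\ge\frac\pi2.$$

For large $d$, the right side of (15) is at most half of $b(1/v-1/u)$. To see this, use its first term when $u\le2v$, and its second when $u\ge2v$. So $|\Omega_k|g_v$ decays at exponential rate at least $by/(4v)$, and by (5),

$$\int_{u_+}^\infty|h|\,g_v\,du\le\frac{Cv\,g_v(u_+)}{by}\le\frac C{y\sqrt b}\,e^{-dy^2/4+O(dy^3)}=o(\psi).$$

By (16), Lemma 11 and Proposition 1, we now have

$$\int hf\le(1+o(1))\,\mathcal I+o(\psi).$$

It remains to evaluate $\int hf=\sum_kt_ke^{ik(\theta+\pi v)}/\Omega_k(u_+)$, using (14) with $u'=0$.

If $\tau_\infty<\infty$, take $\theta=\pi(u_+-v)$. Then $\int hf\to\sum_kt_ke^{-\pi^2k^2\tau_\infty}$, which tends to $\Psi(\tau_\infty)$ as $K\to\infty$.

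If $\tau_\infty=\infty$, choose $\theta$ to make the terms $k=\pm1$ positive. By (15), $|\Omega_1(u_+)|\le e^{\pi^2u_+^2/d}$. So these two terms total at least

$$2t_1e^{-\pi^2u_+^2/d}=(1-1/K+o(1))\,\psi.$$

By (14), the others total $O(e^{-9\pi^2\tau})=o(\psi)$. Again let $K\to\infty$. ∎

Every sequence satisfying (L) has a subsequence of the kind considered above. Propositions 10 and 13 therefore give the following.

**Theorem 14.** *As $d\to\infty$, uniformly over all $\sigma$ satisfying (L),*

$$\mathcal I(d,\sigma)=(1+o(1))\;\Psi\Big(\frac1{d\sigma^4}+\frac{4\pi}{d^2\sigma^6}\Big).$$

*In particular, for large $d$, every strategy achieving $f$ idles for a positive fraction of the time.*

## 7. Summary and Extensions.

We asked whether forward and back steps alone can turn a Gaussian random walk into an exact sampler for a normal distribution. Theorems 8 and 14 give the following picture as $d\to\infty$.

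1. If $\sigma^2\gg d^{-1/2}$, then almost all steps must be idle.

2. If $\sigma^2=\ell d^{-1/2}$, then the least idle fraction tends to $\Psi(\ell^{-2})$. This is the probability that Brownian motion stays in $(-\frac12,\frac12)$ until time $2/\ell^2$.

3. If $\sigma^2=\ell d^{-2/3}$ with $\ell>2\pi^{2/3}\approx4.29$, then the least idle fraction is asymptotic to $\frac4\pi\exp(-\pi^2d^{1/3}/\ell^2-4\pi^3/\ell^3)$.

4. If $\sigma^2\le\ell d^{-2/3}$ with $\ell<2\pi^{2/3}$, then the user need never idle.

We have not determined what happens inside the window of width $O(d^{-1}\log d)$ around $\sigma_d^2$. Nor have we tried to make the algorithm converge quickly: the plan of Theorem 8 accepts rarely, and near the threshold Lemma 11 shows that every plan must. Finally, our proofs use the normal form of the target throughout, and it would be interesting to know which other product targets share the exponent $2/3$.
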